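# Localization of firing near the percolation threshold in the mean-field theory of spiking neurons with frozen Cauchy synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which neurons fire just above the percolation threshold of excitable quadratic integrate-and-fire neurons with Cauchy random coupling. We use the stationary mean-field theory of the infinite network, in which presynaptic spike trains are independent, but we keep the weights frozen and make no white-noise approximation. The network is balanced or dominated by inhibition, and noise-free states are defined as limits of vanishing additive Cauchy noise. We prove that self-consistent states exist. In every such state with small mean rate $r$, the single-neuron rates obey $\langle r_\ell^s\rangle\asymp r\,[\ln(1/r)]^{1-s}$ for all $s>1/2$. The bulk of the spikes comes from a fraction of order $r\ln(1/r)$ of the neurons, whose rates vanish only as $1/\ln(1/r)$. The median rate is at most $r^{2-o(1)}$. The percolating cluster of strong synapses emits a vanishing share of the spikes.

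## 1 Introduction

Heavy-tailed synaptic weights allow a densely connected network to sustain arbitrarily low activity. Kuśmierz, Ogawa and Toyoizumi [1] traced this to the percolation of those synapses that can fire a resting neuron on their own. Tönjes, Zheng, Cui and Lindner [2] obtained the phase diagram for quadratic integrate-and-fire (QIF) neurons whose weights are Cauchy distributed with center $\mu/N$ and width $\sigma/N$. For $\mu\le0$ the mean rate $r$ rises continuously from a threshold $\sigma_p$, with exponent $1$ for $\mu<0$ and $1/2$ at the tricritical point $\mu=0$.

Their analysis suggests two incompatible pictures of the weakly active state. The rate is computed by replacing the network input with white Cauchy noise, and differences between single-neuron rates are set aside as secondary. In this picture every neuron fires at rate $r$. The threshold, however, is explained by a percolating cluster, which contains only a small part of the network. Which neurons fire, and how fast?

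Rate distributions have been computed for networks with Gaussian input fluctuations [3, 4]. In rate networks with heavy-tailed weights, the input statistics are known to differ between neurons [5]. Kojima [6] closed the equation for the one-time input distribution of Cauchy-coupled rate units, but that distribution does not determine time averages of single units. Closest in spirit are the localization results for eigenvectors [7] and for epidemics near threshold [8] on directed graphs. There a node carries a single number. Here it carries a whole spike train, and the timing of the spikes turns out to set the scale of the rates.

We keep the mean-field assumption that the inputs of a neuron are independent, and require self-consistency of the entire law of the spike train, in the spirit of [9, 10]. Let $\mu\le 0$ and $\sigma\ge\sigma_p$, with additive Cauchy noise or in the limit where it vanishes. We prove that every stationary solution with small $r$ satisfies

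$$\langle r_\ell^{\,s}\rangle\asymp r\,L^{1-s},\qquad L=\ln(1/r),\qquad s>\tfrac12, \tag{1}$$

where $\asymp$ means equality up to constant factors. The white-noise approximation gives $r^s$ instead. Neither picture survives. The active neurons are a vanishing fraction of the network, yet they far outnumber the percolating cluster. These are results about the mean-field equation; we do not prove that stationary states of finite networks converge to its solutions.

Section 2 defines the model, and Sec. 3 treats existence and the mean rate. In Sec. 4 we show that self-consistency suppresses short interspike intervals. In Sec. 5 we derive Eq. (1) and its consequences, and Sec. 6 is a summary. Supporting proofs are in the appendices.

## 2 Model and measures

### 2.1 Model

In units where the excitation parameter is $a_0=-1$, the network of [2] is

$$\dot v_\ell=v_\ell^2-1+\sum_{m=1}^N J_{\ell m}X_m(t)+z^{add}_\ell(t),$$

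and $\sigma_p=2\pi$. A neuron spikes when $v=+\infty$ and restarts from $-\infty$. We regard a spike train $X$ as a set of times, a counting measure or a sum of delta pulses. We write $\mathcal C(w)$ for the Cauchy law with center $\operatorname{Re}w$ and half-width $\operatorname{Im}w\ge0$, so $J_{\ell m}\sim\mathcal C((\mu+i\sigma)/N)$. The term $z^{add}$ is white Cauchy noise of strength $\Gamma^{add}$. It consists of Poisson kicks with intensity $\Gamma^{add}\,dJ\,dt/(\pi J^2)$. Throughout, $\mu\le0$.

As $N\to\infty$, the centers of the weights add up to a drift $\mu r$, and the centered weights onto one neuron become a Poisson process (see also [11]). Let $P$ be the law of a stationary spike train with rate $r>0$ whose spike counts have finite moments of all orders. The mean-field neuron obeys

$$\dot v=v^2+a+\dot Z,\qquad a=-1+\mu r,\qquad \dot Z=\sum_m J_mX_m+z^{add}. \tag{2}$$

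The pairs $(J_m,X_m)$ form a Poisson process with intensity $\sigma\,dJ\,P(dX)/(\pi J^2)$, independent of the noise. All spikes of one train arrive through the same weight. We call $Z$ the *background*, write $Z^{NW}$ for its network part, and put $\Gamma=\Gamma^{add}+\sigma r$.

Kicks with $|J|\le\varepsilon$ contribute a mean square of order $\varepsilon$ to $Z$. The symmetrically truncated sums therefore converge at each fixed time and locally in $L^2$. Following [12], we give Eq. (2) a meaning through $v=Z-\phi/\psi$, where

$$\dot\psi=\phi-Z\psi,\qquad \dot\phi=-(a+Z^2)\psi+Z\phi. \tag{3}$$

The spikes are the zeros of $\psi$, which are isolated sign changes. Solutions depend continuously on $Z\in L^2$, also for complex $Z$. For real $Z$, so do their zeros.

For $\Gamma^{add}>0$ the neuron forgets its initial condition (Appendix B). Starting it in the infinite past gives an output train $Y$ that is jointly stationary with the input. We denote the law of $Y$ by $\mathcal TP$.

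**Definition.** For $\Gamma^{add}>0$, a *state* is a law $P$ as above with $\mathcal TP=P$. For $\Gamma^{add}=0$ and $\sigma>\sigma_p$, a state is a weak limit point of states as $\Gamma^{add}\downarrow0$ at fixed $\mu$ and $\sigma$.

### 2.2 Single-neuron firing rates

The law $P$ describes a randomly chosen neuron and need not be ergodic. By the ergodic theorem, the rate

$$r_\ell=\lim_{T\to\infty}X([0,T])/T$$

exists almost surely. It is a random variable with mean $\langle r_\ell\rangle=r$, where brackets denote expectation. A *subpopulation* is an event $S$. Its size is $\operatorname{Prob}(S)$, and its share of the spikes is $\langle r_\ell\mathbf 1_S\rangle/r$.

## 3 Frozen Cauchy coupling

### 3.1 Averaging over the weights

The background is not white. Nevertheless, the voltage at a single time can be averaged by analyticity, as in Lloyd's model [13] and in the Lorentzian theory of QIF populations [14, 15].

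**Lemma 1.** *Let the neuron start from $v(t_0)\sim\mathcal C(w_0)$ and receive, besides the background, a fixed train $X$ through a weight $J\sim\mathcal C(\hat J)$. Let $v(t_0)$, $J$ and the background be independent. Point masses and $w_0=\infty$ are allowed. Then $v(t)\sim\mathcal C(w(t))$, where*

$$\dot w=w^2+a+i\Gamma+\hat JX,\qquad w(t_0)=w_0. \tag{4}$$

*Conditionally on the network input, the same holds with $\dot Z^{NW}+i\Gamma^{add}$ in place of $i\Gamma$.*

Let $\bar w=-k$ be the root of $\bar w^2+a+i\Gamma=0$ in the upper half-plane. Time reversal gives the voltage needed to spike within a given time.

**Lemma 2.** *Suppose that only the background acts on $(0,c]$. Outside an event of probability at most $4\Gamma c^2/\pi$, no solution spikes twice in $[0,c]$, and a neuron with finite $v(0+)$ spikes in $(0,t]$, $t\le c$, exactly when $v(0+)\ge B_t$. Here $-B_t\sim\mathcal C(-k\coth kt)$.*

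Both lemmas are proved in Appendix A. We combine them with the elementary tail bound

$$\operatorname{Prob}(|V-x|\ge h)\le 2|w-x|/h\qquad\text{for }V\sim\mathcal C(w),\ x\in\mathbb R. \tag{5}$$

### 3.2 Self-consistent states

**Proposition 3.** *Let $\sigma\ge\sigma_p$, $\Gamma^{add}\ge0$ and $(\sigma,\Gamma^{add})\ne(\sigma_p,0)$. Then states exist. The mean rate of every state is the unique positive solution of*

$$\sigma+\Gamma^{add}/r=2\pi|\bar v|,\qquad \bar v=-\sqrt{1-\mu r+\pi^2r^2}, \tag{6}$$

*and $\bar w=\bar v+i\pi r$. Each moment of the spike count in a unit interval is bounded, uniformly for bounded $\sigma$ and $\Gamma^{add}$.*

The proof is in Appendix B. Equation (6) is the stationary equation of [2], so the mean rate gives no sign of the heterogeneity found below.

From now on $r$ is small, and $C$ denotes constants that depend only on $\mu$ and on explicitly chosen parameters. In the proofs we divide voltages and multiply times by $|\bar v|=1+O(r)$. This does not affect the statements of Sec. 5. In the new units

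$$k=1-i\pi r,\qquad a=-1+\pi^2r^2,\qquad \Gamma=2\pi r,\qquad \kappa:=\frac{\sigma}{2\pi}\in[1-Cr,1]. \tag{7}$$

## 4 Spike transmission near the threshold

In this section $\Gamma^{add}>0$. We label a synapse by $u=2/J$, so that the inputs $(u,X)$ have intensity $\kappa\,du\,P(dX)$. Let $\operatorname{Prob}_{u,X}$ refer to a neuron that receives the input $(u,X)$ in addition to an independent background. For events $F(u,X)$, the Mecke formula for Poisson processes [16] states that

$$\Big\langle\sum_m \mathbf 1_{F(u_m,X_m)}\Big\rangle=\kappa\int P(dX)\int du\,\operatorname{Prob}_{u,X}\big(F(u,X)\big). \tag{8}$$

Statements about $\operatorname{Prob}_{u,X}$ are meant for almost every $(u,X)$.

### 4.1 Response to one synapse

At $r=0$, a resting neuron responds to one kick if $0<u<1$. Its latency $\tau=\tau(u)$ satisfies

$$\coth\tau=J-1,\qquad e^{-2\tau}=1-u.$$

It responds to two kicks a time $\Delta$ apart if $0<u<1+e^{-\Delta}$. The next two lemmas show that the background and the other spikes of the train rarely change this.

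**Lemma 4.** *Let $t_1<t_2$ be spikes of $X$ and $q=e^{-(t_2-t_1)}$, or let $t_1=t_2$ be one spike and $q=0$. For $0<u<1+q$,*

$$\operatorname{Prob}_{u,X}\big(Y\cap[t_1-L,t_2+L]=\emptyset\big)\le\min\Big\{1,\frac{8r}{1+q-u}\Big\}.$$

*The integral of this bound over $0<u<1+q$ is at most $8rL$.*

*Proof.* Let $f$ be Lipschitz and supported in a closed interval without output spikes. Integration by parts in the voltage equation gives

$$0\le\int(\dot f+vf)^2dt=\int(\dot f^2-af^2)\,dt-\int f^2dZ-J\sum_{t\in X}f(t)^2 .$$

For two spikes take $f=(e^{-|t-t_1|}+e^{-|t-t_2|}-2r)_+$, and for one spike take $f=\sqrt2\,(e^{-|t-t_1|}-2r)_+$. In both cases $f$ is supported in $[t_1-L,t_2+L]$, and

$$\int(\dot f^2-af^2)\le4(1+q),\qquad \int f^2\le4,\qquad J\sum_{t\in X} f(t)^2\ge\frac{4(1+q-2r)^2}{u}.$$

Put $d=1+q-u$. We may assume $d\ge8r$. Silence then forces $-\int f^2dZ\ge4(d-4r)\ge2d$. Since $f^2\ge0$, the variable $\int f^2dZ$ is centered Cauchy with half-width $\Gamma\int f^2\le8\pi r$. The probability of silence is therefore at most $4r/d$. The integral is elementary. ∎

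**Lemma 5.** *For $t\in X$ let $b(t)=\sum_{t'\in X,\,t'\ne t}e^{-2|t'-t|}$. For $0<h\le1$,*

$$\int_0^1\operatorname{Prob}_{u,X}\big(Y\text{ has no spike within }h\text{ of }t+\tau(u)\big)\,du\le C\,\frac{\sqrt{b(t)}+rL}{h}.$$

*Proof.* Take $t=0$ and assume $b=b(0)<1$. Write $\xi=1-u=e^{-2\tau}$, and discard the range $\xi<\xi_0=\max(\sqrt b,r)$.

If $X$ has a spike in $(0,\tau+h]$, then $\xi\le e^2b$. We discard this range as well, so that Lemma 2 applies with $c=\tau+h$. Its exceptional event has probability at most $8r(\tau+1)^2$, which integrates to $O(r)$.

Outside that event the neuron spikes at the required time if

$$B_{\tau+h}\le v(0+)<B_{\tau-h},\qquad\text{where } v(0+)=\coth\tau+\big(v(0-)+1\big).$$

The upper condition is omitted when $\tau\le h$. Both $\coth(\tau\pm h)$ differ from $\coth\tau$ by at least $\xi h$. A failure therefore requires

$$|B_{\tau\pm h}-\coth(\tau\pm h)|\ge\xi h/2\qquad\text{or}\qquad|v(0-)+1|\ge\xi h/2. \tag{9}$$

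The derivative of $z\coth z$ is bounded for $|\arg z|\le\pi/4$, so $|k\coth kt-\coth t|\le Cr$ for all $t>0$. By Eq. (5), the first alternative has probability at most $Cr/(\xi h)$. Its integral over $\xi\ge r$ is at most $CrL/h$.

For the second alternative we use the spectral averaging familiar from localization theory [17]. On the range $\eta\le\xi\le2\eta$, the measure $du$ is at most $5\pi\eta$ times the law $\mathcal C(1+i\eta)$. Under that law, $J\sim\mathcal C(\hat J)$ with $\hat J=2/(1-i\eta)$.

Start the neuron from $\mathcal C(\bar w)$ at a time $t_0<0$. By Lemma 1, $v(0-)\sim\mathcal C(w)$, and Appendix C shows that

$$|w+k|\le2b/\eta \tag{10}$$

uniformly in $t_0$. Apply Eq. (5) and let $t_0\to-\infty$. This range of $\xi$ then contributes at most $C(b/\eta+r)/h$. Summing over the $O(L)$ values $\eta=2^j\xi_0<1$, $j\ge0$, proves the lemma. ∎

### 4.2 Suppression of short interspike intervals

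A close pair of spikes can pass through synapses that are too weak for a single spike. Close pairs therefore increase the probability that a given time window contains output. In a state, this probability is the same for input and output. The gain must be offset by chance overlaps and transmission failures, and both are rare.

Let $H=AL$, with a constant $A\ge16$ chosen below, and put

$$W=[0,H],\qquad W^\circ=[2L,H-2L].$$

Let $Q(X)$ be the largest value of $e^{-|t-t'|}$ over pairs of distinct spikes in $W^\circ$, with $Q=0$ if there is no pair. Set

$$p=\operatorname{Prob}(X\cap W\ne\emptyset)\le rH,\qquad D=\langle Q\rangle\le p.$$

Call an input $(u,X)$ *direct* if $0<u\le1-r$ and the shifted train $X+\tau(u)$ meets $W$. Such inputs have $\tau\le L/2$. Call an input *paired* if $1<u<1+Q(X)$.

The numbers $n_1$ of direct and $n_2$ of paired inputs are independent Poisson variables with means $\kappa(1-r)p$ and $\kappa D$. Put $n=n_1+n_2$. Let $\chi$ be the indicator that $Y$ meets $W$. Self-consistency gives $\langle\chi\rangle=p$.

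**Proposition 6.** *For a suitable $A$ and all sufficiently small $r$,*

$$D\le Cr^2L^2,\qquad\langle(\chi-n_1)_+\rangle\le Cr^2L^2. \tag{11}$$

*Proof.* We first show that the mean number of failed inputs satisfies

$$\langle n(1-\chi)\rangle\le C_1D/A+C_1Ar^2L^2, \tag{12}$$

with $C_1$ independent of $A$.

By Eq. (8) and Lemma 4, paired inputs contribute at most $8rLp$. After a time shift by $\tau(u)$, direct inputs contribute

$$\kappa\int_{X\cap W\ne\emptyset}P(dX)\int_0^{1-r}du\,\operatorname{Prob}_{u,X}\big(Y\cap(W+\tau)=\emptyset\big). \tag{13}$$

If $X$ has a spike $t$ in $W^\circ$, then $[t-L,t+L]\subset W+\tau$. By Lemma 4, such trains contribute at most $8rLp$.

The remaining trains meet $W$ but not $W^\circ$. Call a spike *terminal* if it bounds an interspike interval longer than $H/2$. Each remaining train has a terminal spike $t$ in $W\setminus W^\circ$. Put

$$\beta(t)=\min\{1,\sqrt{b(t)}\},\qquad h=\min\{1,\operatorname{dist}(t,\partial W)\}.$$

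Lemma 5 bounds the inner integral in (13) by $\min\{1,C(\beta(t)+rL)/h\}$.

We sum this bound over all terminal spikes in $W\setminus W^\circ$ and use stationarity. Positions with $h<r$ contribute at most $2r^2$. Over the other positions, the integral of $1/h$ is at most $6L$. The remaining trains thus contribute at most

$$CL(\Lambda+r^2L), \tag{14}$$

where $\Lambda$ is the mean sum of $\beta$ over terminal spikes per unit time.

To bound $\Lambda$, consider $W'=[4L,H-4L]$. It has length at least $H/2$ and contains at most four terminal spikes. For a spike $t\in W'$,

$$b(t)\le2\sum_{j\ge1}Q^{2j}+b',\qquad b'=\sum_{t'\in X\setminus W^\circ}e^{-2\operatorname{dist}(t',W')},\qquad\langle b'\rangle=r^5 .$$

It follows that $\beta(t)\le2Q+\sqrt{b'}$, which is trivial when $Q>1/2$. Hence $\Lambda\le8(2D+r^{5/2})/H$. Inserting this in (14) proves (12).

Next, $(n-\chi)_+\le n(1-\chi)+(n-1)_+$. Since $n$ is Poisson with mean at most $2p$, we have $\langle(n-1)_+\rangle\le2p^2$. Therefore

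$$\kappa(1-r)p+\kappa D-p\le\langle(n-\chi)_+\rangle\le C_1D/A+C_1Ar^2L^2+2p^2. \tag{15}$$

Choose $A=\max(16,4C_1)$. By Eq. (7), the term $C_1D/A$ can be absorbed on the left, which gives $D\le Cr^2L^2$. Finally,

$$\langle(\chi-n_1)_+\rangle=\langle\chi-n_1\rangle+\langle(n_1-\chi)_+\rangle\le Crp+\langle(n-\chi)_+\rangle,$$

and (15) gives the second bound. ∎

## 5 Distribution of firing rates

### 5.1 Moments

**Theorem 7.** *Fix $\mu\le0$. There is $r_0>0$ such that, for all $\sigma\ge\sigma_p$ and $\Gamma^{add}\ge0$, every state with mean rate $r\le r_0$ satisfies*

$$C_s^{-1}\,rL^{1-s}\le\langle r_\ell^{\,s}\rangle\le C_s\,rL^{1-s}\qquad\text{for every }s>\tfrac12 .$$

*Here $L=\ln(1/r)$, and $C_s$ depends only on $s$ and $\mu$.*

*Proof.* **Occupancy.** Let $\omega(X)\in[0,1]$ be the long-time fraction of times $t$ for which $X$ meets $t+W$. Suppose first that $\Gamma^{add}>0$. Slide the window in Proposition 6 and average over time. The latencies drop out, and

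$$\omega(Y)\le\sum_{m:\,0<u_m\le1-r}\omega(X_m)+\zeta,\qquad \zeta\ge0,\qquad\langle\zeta\rangle\le Cr^2L^2.$$

The sum has a Poisson number of independent terms, with mean number at most one. As usual for such distributional relations [18], we take Laplace transforms. The quantity $\varphi=\langle1-e^{-\lambda\omega}\rangle$, with $\lambda>0$, obeys

$$\varphi\le1-e^{-\varphi}+C\lambda r^2L^2.$$

Since $\varphi-1+e^{-\varphi}\ge\varphi^2/3$ on $[0,1]$, we obtain

$$\langle1-e^{-\lambda\omega}\rangle\le CrL\sqrt\lambda. \tag{16}$$

The rest of the proof uses only (16), the bound on $D$, and Proposition 3. These hold also for $\Gamma^{add}=0$. Indeed, $Q$ is bounded and almost surely continuous, so the bound on $D$ passes to weak limits. By Jensen's inequality, (16) holds for the occupancy measured over a finite time $T$, which is also bounded and continuous. We take the weak limit and then let $T\to\infty$.

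Setting $\lambda=1/\theta$ in (16) gives $\operatorname{Prob}(\omega>\theta)\le CrL/\sqrt\theta$. Integration over $0<\theta<1$ yields

$$\langle\omega^s\rangle\le CrL\qquad\text{for }s>\tfrac12. \tag{17}$$

**Short intervals.** For $0<\delta<1$, let $\rho_\delta$ be the neuron's long-time rate of spikes that are followed by an interval shorter than $\delta L$. If $[2L,2L+1]$ contains such a spike, then $Q>r^\delta$. By (11), this has probability at most $Cr^{2-\delta}L^2$.

All moments of the count in that interval are bounded. Hölder's inequality, followed by Jensen's inequality for the time average, therefore gives

$$\langle\rho_\delta^{\,s}\rangle\le Cr^{\,2-\delta-\eta}\qquad\text{for all }s\ge1,\ \eta>0. \tag{18}$$

For $s<1$ we use $\langle\rho_\delta^s\rangle\le\langle\rho_\delta\rangle^s$.

**Upper bound.** The other spikes are at least $\delta L$ apart, so a window of length $H$ holds at most $2A/\delta$ of them. Consequently

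$$r_\ell-\rho_\delta\le\frac{\min(1,2\omega)}{\delta L}. \tag{19}$$

Given $s>1/2$, choose $\delta$ and $\eta$ so small that $(2-\delta-\eta)\min(s,1)>1$. Equations (17)–(19) give $\langle r_\ell^s\rangle\le CrL^{1-s}$.

**Lower bound.** The function $M(s)=\langle(Lr_\ell)^s\rangle/(rL)$ is log-convex, and $M(1)=1$. For $s\ne1$, choose $s'>1/2$ on the other side of $1$. Then $1\le M(s)^\theta M(s')^{1-\theta}$ for some $0<\theta<1$. The upper bound on $M(s')$ is thus a lower bound on $M(s)$. ∎

### 5.2 Active neurons and the percolating cluster

**Corollary 8.** *In the setting of Theorem 7, fix $0<\eta<1$. There is $K=K(\eta,\mu)$ such that the following hold as $r\to0$, uniformly over states.*

*(a) Neurons with $1/(KL)\le r_\ell\le(1+\eta)/L$ emit a share of at least $1-\eta$ of the spikes. They form a subpopulation of size $\asymp rL$.*

*(b) A fraction of at least $1-\eta$ of all interspike intervals, pooled over neurons, lies between $(1-\eta)L$ and $KL$.*

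*(c) The fraction of neurons with $r_\ell>r^{2-\eta}$ tends to zero.*

*(d) Any subpopulation of size $f$ emits a share of at most $3f/(rL)+Cr^{1/3}$ of the spikes.*

*Proof.* (a) Slower neurons contribute at most $(KL)^{-1/4}\langle r_\ell^{3/4}\rangle\le CK^{-1/4}r$ to the mean rate. For faster neurons take $1/\delta=1+\eta/2$ in (19). They satisfy $r_\ell\le C\rho_\delta$, so they contribute $o(r)$ by (18). The size of the remaining group follows from its share and its range of rates.

(b) By (18), intervals shorter than $(1-\eta)L$ occur at mean rate $o(r)$. In each neuron, intervals longer than $KL$ occur at a rate of at most $\min\{r_\ell,1/(KL)\}\le r_\ell^{3/4}(KL)^{-1/4}$. The mean of this is at most $CK^{-1/4}r$.

(c) Apply Markov's inequality with $1/2<s<1/(2-\eta)$.

(d) Use (18) and (19) with $\delta=1/2$. ∎

The percolating cluster of [1, 2] is formed by the synapses with $J>2$, in the original units. Their mean number per neuron is $R_0=\sigma/\sigma_p$. The fraction $f$ of neurons with an infinite chain of such synapses upstream solves $f=1-e^{-R_0f}$. By Eq. (6),

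$$f\le2(R_0-1)\le|\mu|r+\pi^2r^2.$$

By part (d), the cluster emits a share of only $O(1/L)$ of the spikes.

Without additive noise, and with $\epsilon=\sigma/\sigma_p-1$, the orders of magnitude are as follows.

| | $\mu<0$ | $\mu=0$ |
|---|---|---|
| Mean rate [2] | $\epsilon$ | $\epsilon^{1/2}$ |
| Size of the percolating cluster | $\epsilon$ | $\epsilon$ |
| Fraction of active neurons, as in (a) | $\epsilon\ln(1/\epsilon)$ | $\epsilon^{1/2}\ln(1/\epsilon)$ |
| Rate of an active neuron | $1/\ln(1/\epsilon)$ | $1/\ln(1/\epsilon)$ |
| Variance of the rates | $\epsilon/\ln(1/\epsilon)$ | $\epsilon^{1/2}/\ln(1/\epsilon)$ |

### 5.3 Sharpness in the presence of noise

Under the hypotheses of Theorem 7, the value $1/2$ cannot be lowered, and the exponent $2$ in part (c) cannot be raised. To see this, take $\sigma=\sigma_p$, $\mu<0$ and $\Gamma^{add}\downarrow0$. Equation (6) gives $\Gamma^{add}\asymp r^2$.

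In the units (7), every neuron receives noise kicks with $J\ge4$ at rate $\gamma=\Gamma^{add}/(4\pi)$. Apply the Mecke formula to these kicks and use Lemma 4 for a single spike. A kick has no output spike within distance $L$ with probability at most $16r$. It has another such kick within distance $2L$ with probability at most $4\gamma L$.

All remaining kicks are matched with distinct output spikes. By Markov's inequality, $r_\ell\ge\gamma/2$ with probability tending to one. The median rate is therefore $r^{2+o(1)}$, and $\langle r_\ell^s\rangle/(rL^{1-s})\to\infty$ for $0<s<1/2$.

## 6 Summary

We have determined how the spikes are shared among neurons near the continuous transition of Cauchy-coupled QIF neurons, within mean-field theory with frozen weights. The white-noise approximation gives the correct mean rate. However, the squared coefficient of variation of the rates across neurons diverges as $1/(rL)$. Up to a logarithm, the order parameter exponent describes the number of active neurons, whose own rates vanish only as $1/L$.

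The logarithm comes from the exponential relaxation of the membrane. Two spikes a time $\Delta$ apart recruit additional synapses in proportion to $e^{-\Delta}$. Stationarity limits this gain per spike to $r$ times logarithmic factors, so almost all intervals exceed $(1-\eta)\ln(1/r)$.

The results hold for every state, so they do not depend on uniqueness or stability, which we have not examined. They are asymptotic, and the separation between the active neurons and the cluster grows only logarithmically for $\mu<0$. The limiting distribution of $Lr_\ell$ among active neurons and the exact order of the median rate without noise remain open.

## Appendix A: Cauchy averages

On a bounded interval $I$, regard each noise kick as a synapse whose train has a single spike. Then $Z(t)=\sum_mJ_mN_m(t)$, where $N_m$ counts the spikes of the $m$th train from the left end of $I$. The inputs have intensity $\tilde\sigma\,dJ\,\tilde P(dX)/(\pi J^2)$, with $\tilde\sigma=\sigma+\Gamma^{add}|I|$. The law $\tilde P$ is a mixture of $P$ and one uniformly placed spike, and its rate is $\Gamma/\tilde\sigma$.

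*Proof of Lemma 1.* Replace $Z$ by $Z_N=\sum_{m=1}^NJ_mN_m$, with independent weights $J_m\sim\mathcal C(i\tilde\sigma/N)$ and independent trains of law $\tilde P$. Condition on the trains. Then $v(t)$ arises from $v(t_0)$ through real Möbius maps that preserve the upper half-plane, alternating with shifts by $J$ or by one of the $J_m$.

Fix all but one of the variables $v(t_0),J,J_1,\dots,J_N$ in the closed upper half-plane. As a function of the remaining one, $v(t)$ is rational and maps the upper half-plane into its closure. This holds however often the same weight occurs. The nonnegative integer powers of $(v-i)/(v+i)$ are thus bounded and holomorphic.

By Poisson's formula, averaging these powers replaces each variable in turn by its complex Cauchy parameter. The averages determine the law of $v(t)$. Given the trains, $v(t)$ is therefore Cauchy distributed, and its parameter is the response to the complex integrated input $i\tilde\sigma N^{-1}\sum_mN_m$.

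By the law of large numbers, this input tends to $i\Gamma(t-t_0)$. Also, $(Z_N,Z_N(t))$ tends in law to $(Z,Z(t))$ in $L^2\times\mathbb R$. Indeed, the terms with $|J|>\varepsilon$ converge to their Poisson limit, and the others have mean square $O(\varepsilon)$ uniformly in $N$. Continuity of Eq. (3) gives Eq. (4).

For the conditional statement, approximate only the noise. The fixed network input becomes part of the real Möbius maps. ∎

*Proof of Lemma 2.* Suppose that $\psi$ vanishes at both ends of an interval of length $d$. Integrating the derivative of $\psi\phi$ over this interval and using $a<0$ gives

$$\|\dot\psi\|_2^2\le-2\int Z\psi\dot\psi\le\sqrt d\,\|Z\|_2\|\dot\psi\|_2^2,$$

because $\|\psi\|_\infty\le\frac12\sqrt d\,\|\dot\psi\|_2$. Hence, for any choice of the additive constant in $Z$,

$$d\int Z^2dt\ge1. \tag{20}$$

Two spikes in $[0,c]$ thus require $\|Z\|_2\ge y=c^{-1/2}$, with norms now taken on $[0,c]$. The mean number of inputs with $|J_m|\,\|N_m\|_2>y$ is at most $2\Gamma c^{3/2}/(\pi y)$. The other inputs sum to a function of mean square norm at most $2\Gamma c^{3/2}y/\pi$. A union bound and Chebyshev's inequality give $\operatorname{Prob}(\|Z\|_2\ge y)\le4\Gamma c^2/\pi$.

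Let $\psi_1$ and $\psi_2$ solve Eq. (3) with initial values $(\psi,\phi)=(1,0)$ and $(0,1)$. Outside the exceptional event, $\psi_2>0$ on $(0,c]$, and $\psi=\psi_1-v(0+)\psi_2$ has at most one zero. It has a zero in $(0,t]$ exactly when $v(0+)\ge B_t:=\psi_1(t)/\psi_2(t)$.

The number $B_t$ is the initial voltage of the solution that spikes at time $t$. Reversing time and the sign of $v$ preserves the form of Eq. (2). Lemma 1 with $w_0=\infty$ gives $-B_t\sim\mathcal C(-k\coth kt)$. ∎

## Appendix B: Existence of states

Let $\Gamma^{add}>0$ until the last paragraph.

**Loss of memory.** Condition on the network input. By Lemma 1 the voltage is Cauchy distributed, and its parameter $w$ evolves by Eq. (3) with $Z^{NW}$ in place of $Z$ and $a+i\Gamma^{add}$ in place of $a$. Along this flow,

$$\frac{d}{dt}\big(|\psi|^2\operatorname{Im}w\big)=\Gamma^{add}|\psi|^2 .$$

Each unit time step therefore maps the closed upper half-plane onto a compact disc in its interior. By the Schwarz–Pick lemma, it contracts hyperbolic distances by a factor smaller than one. These factors form a stationary sequence, so their product tends to zero almost surely.

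Let $d_T$ be the hyperbolic diameter of the set of values $w(0)$ reachable from time $-T$. It decreases in $T$ and is continuous in $Z^{NW}\in L^2[-T,0]$. The diameter after the first step has a law independent of $T$, so $d_T\to0$ almost surely.

By Harnack's inequality, the total variation distance between two Cauchy laws is at most the hyperbolic distance between their parameters. The conditional law of the output on $(0,\infty)$ thus converges in total variation as the starting time $-T$ recedes, with error at most $d_T$, for any initial value. This defines the stationary response.

**Mean rate.** Starting from $\mathcal C(\bar w)$ in Lemma 1 shows that the stationary voltage has law $\mathcal C(\bar w)$. As $h\downarrow0$, we have $k\coth kh=1/h+O(h)$. By Eq. (5), $|B_h-1/h|\le h^{-1/2}$ outside an event of probability $O(h^{3/2})$. Lemma 2 now gives

$$\operatorname{Prob}\big(Y\cap(0,h]\ne\emptyset\big)=h\operatorname{Im}\bar w/\pi+o(h).$$

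By Korolyuk's theorem [19], the coefficient of $h$ is the rate of any stationary point process without multiple points. Hence the output rate equals $r$ exactly when $\operatorname{Im}\bar w=\pi r$, which is Eq. (6). The left side of that equation is nonincreasing in $r$, and the right side increases from $2\pi$ to infinity. There is exactly one positive solution.

**Count moments.** Fix an even $j\ge2$ and an open interval $I$ of length $h\le1$. Let $\|\cdot\|_j$ denote the $L^j$ norm of a random variable, and put $G=\max\{1,\|X(I)\|_j\}$. Let $Z_R$ collect the kicks with $|J|\le R$.

An output interspike interval inside $I$ either contains a larger kick or satisfies (20) with $Z_R$. Summing over the intervals and using the Cauchy–Schwarz inequality gives

$$Y(I)\le1+\sum_{|J_m|>R}X_m(I)+\Big(h\int_IZ_R^2\Big)^{1/2}.$$

The norm of the sum is at most $G$ times that of a Poisson variable with mean $2\tilde\sigma/(\pi R)$. For large $R$ it is at most $G/4$.

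The odd cumulants of $Z_R(t)$ vanish, and the cumulant of even order $i\le j$ is at most $C(j,R)G^i$. The last term therefore has norm at most $hC'(j,R)G$. For a sufficiently small $h=h_j$ we obtain

$$\|Y(I)\|_j\le1+G/2. \tag{21}$$

In a state, this forces $\|X(I)\|_j\le2$. The choice of $h_j$ is uniform for bounded $\sigma$ and $\Gamma^{add}$.

**Fixed point.** Let $r$ solve Eq. (6). Let $\mathcal K$ be the set of stationary laws with rate $r$, multiple points allowed, such that $\|X((0,h_j))\|_j\le2$ for all even $j$. This set is convex and weakly compact. It contains the Poisson process if the $h_j$ are small enough. By the rate formula and (21), $\mathcal T$ maps $\mathcal K$ into itself.

Truncation at $|J|=\varepsilon$ shows that the laws of $Z$ and $Z^{NW}$, locally in $L^2$, depend continuously on $P\in\mathcal K$. So do the output law of a neuron started at time $-T$ and the error bound $\langle\min(1,d_T)\rangle$. This bound tends to zero as $T\to\infty$, so $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point.

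As $\Gamma^{add}\downarrow0$ with $\sigma>\sigma_p$, the uniform moment bounds provide weak limit points. These inherit the bounds and Eq. (6). By Lemma 2 they have no multiple points. This proves Proposition 3. ∎

## Appendix C: Memory of earlier spikes

We prove Eq. (10). Let $t_j$ be the spikes of $X$ in $(t_0,0)$. Extend the solution of Eq. (4) by $w=-k$ for $t\le t_0$. It stays in the open upper half-plane, so we can write $w=-\dot\psi/\psi$ with $\psi(0)=1$.

The function $g=\psi-e^{kt}$ decays as $t\to-\infty$, vanishes at $0$, and satisfies

$$-\ddot g+k^2g=\sum_jc_j\delta(t-t_j),\qquad c_j=\hat J\psi(t_j).$$

Put $e_j=e^{kt_j}$. Since $\operatorname{Re}k=1$, the Euclidean norm of this vector obeys $\|e\|^2\le b$. Multiply the equation by the complex conjugate $g^*$ and integrate, using $g(t_j)=c_j/\hat J-e_j$. This gives

$$\int|\dot g|^2+k^2\int|g|^2=\frac{1+i\eta}{2}\,\|c\|^2-\sum_jc_je_j^* .$$

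The imaginary part of the left side is nonpositive, so $\|c\|\le2\|e\|/\eta$. Multiplying by $e^{kt}$ instead gives $-\dot g(0)=\sum_jc_je_j$. Therefore

$$|w(0-)+k|=|\dot g(0)|\le\|c\|\,\|e\|\le2b/\eta .\qquad∎$$

## References

1. Ł. Kuśmierz, S. Ogawa, T. Toyoizumi, Phys. Rev. Lett. **125**, 028101 (2020).
2. R. Tönjes, C. Zheng, W. Cui, B. Lindner, *Impact of heavy-tailed synaptic strength distributions on self-sustained activity in networks of spiking neurons*, Eur. Phys. J. B **99**, 56 (2026); arXiv:2603.21781.
3. A. Roxin, N. Brunel, D. Hansel, G. Mongillo, C. van Vreeswijk, J. Neurosci. **31**, 16217 (2011).
4. M. Vegué, A. Allard, P. Desrosiers, *Firing rate distributions in plastic networks of spiking neurons*, arXiv:2311.05442.
5. A. Wardak, P. Gong, *Extended Anderson criticality in heavy-tailed neural networks*, arXiv:2202.05527.
6. R. Kojima, *Dynamical mean-field reduction for recurrent networks with Cauchy couplings*, arXiv:2603.18478.
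7. F. L. Metz, I. Neri, *Localization and universality of eigenvectors in directed random graphs*, arXiv:2007.13672.
8. *Epidemic threshold and localization of the SIS model on directed complex networks*, arXiv:2508.06332.
9. A. Lerchner et al., Neural Comput. **18**, 634 (2006).
10. B. Dummer, S. Wieland, B. Lindner, Front. Comput. Neurosci. **8**, 104 (2014).
11. J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.
12. A. M. Savchuk, A. A. Shkalikov, Math. Notes **66**, 741 (1999).
13. P. Lloyd, J. Phys. C **2**, 1717 (1969).
14. E. Montbrió, D. Pazó, A. Roxin, Phys. Rev. X **5**, 021028 (2015).
15. P. Clusella, E. Montbrió, Phys. Rev. E **109**, 014229 (2024).
16. G. Last, M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 4.
17. B. Simon, T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).
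18. R. Durrett, T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64**, 275 (1983).
19. D. J. Daley, D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I (Springer, 2003), Sec. 3.3.
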